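\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Rank}{rank}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf Triangular Normal Forms for Multi-Input Forward-Flat Nonlinear Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diwold, Kolar and Sch\"oberl proved that forward-flat discrete-time systems with two inputs admit an explicit triangular form. We treat systems with $n$ states and any number $m$ of inputs, locally around an equilibrium and under constant-rank assumptions. We show that state- and input transformations always lead to a structurally flat triangular normal form in which a bounded number of state variables carry a correction term. No correction is needed if $\min\{m,n-m\}\leq2$. For all other dimensions, there are forward-flat systems without any explicit triangular form. For $\min\{m,n-m\}=3$ we give necessary and sufficient conditions for the existence of such a form, where for three inputs the system and the transformations are assumed to be analytic.
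\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on continuous-time systems \cite{FLMR}. The trajectories of a flat system are parameterized by those of a freely assignable output, which makes the property valuable for motion planning and tracking control. In discrete time, shifts take the place of derivatives. One may admit shifts in both directions \cite{Traj}, or only forward-shifts. This paper deals with the second notion, called forward-flatness, and we write ``flat'' for short.

The question whether a system is flat in this sense is settled. Building on the decomposition of \cite{Decomp}, Kolar, Diwold and Sch\"oberl \cite{Test} extended the test for static feedback linearizability \cite{Grizzle,NvdS} to a test for flatness, and a dual version was given in \cite{Dual}. Less is known about normal forms that display the flat output and the parameterization. Every flat system has an implicit triangular form \cite{Test}, but its coordinates mix states and inputs. Diwold, Kolar and Sch\"oberl \cite{DKS} showed that for two inputs, state- and input transformations suffice and yield an explicit triangular form. They left open whether such a form exists for more inputs. Later work has addressed the linearization by dynamic extensions \cite{Lin2,LinM}, backward-flatness \cite{Back}, and triangular forms for continuous-time systems with three inputs \cite{Three}. To our knowledge, the question of \cite{DKS} has remained open.

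In the present contribution we answer it. All results are local, use only state- and input transformations, and rely on constant-rank assumptions that are stated below. First, we derive a structurally flat normal form for any number $m$ of inputs (Theorem~\ref{thm:nf}). It differs from the form of \cite{DKS} by correction terms, whose number we bound in terms of $m$ and the state dimension $n$. For $m=2$ the bound is zero, and we recover the main theorem of \cite{DKS}. Second, we show that this theorem extends to all dimensions with $\min\{m,n-m\}\leq2$, and to no others (Theorem~\ref{thm:range}). Third, we characterize the existence of an explicit triangular form in the next two cases, namely $n=m+3$ (Theorem~\ref{thm:plus3}) and, for analytic systems and transformations, $m=3$ (Theorem~\ref{thm:three}). These characterizations cover all triangular forms, including those that do not arise from the sequence of the flatness test. They can be checked without solving differential equations.

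Section~\ref{sec:flat} recalls the flatness test, and Section~\ref{sec:coord} constructs coordinates adapted to two sequences of codistributions. Section~\ref{sec:form} contains the main results, which are illustrated in Section~\ref{sec:ex}. The longer proofs are collected in the appendix.

\section{Flatness of Discrete-Time Systems}\label{sec:flat}

We study smooth systems
\begin{equation}
x^{+}=f(x,u)\,,\quad\dim(x)=n\,,\quad\dim(u)=m\label{eq:sys}
\end{equation}
near an equilibrium, which we place at the origin. As in \cite{DKS}, we assume $\Rank(\partial_{(x,u)}f)=n$ and $\Rank(\partial_{u}f)=m$ there. All statements refer to a sufficiently small neighborhood of the origin.

\begin{defn}
The system \eqref{eq:sys} is flat if there are $m$ functions $y$ of $x$, $u$ and finitely many forward-shifts of $u$, such that $x$ and $u$ are functions of $y$ and finitely many of its forward-shifts. Such a $y$ is a flat output.
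\end{defn}

Let $T=\Span\{\dd x,\dd u\}$ and $\Omega=\Span\{\dd x\}$. A \emph{state codistribution} is an integrable codistribution $P\subset\Omega$, and is hence spanned by differentials of functions of $x$. Its forward-shift $\delta P$ is the pullback by $f$. In particular, $\delta\Omega=\Span\{\dd f\}$, and the rank assumptions give
\[
\Omega+\delta\Omega=T\,,\qquad\dim(\Omega\cap\delta\Omega)=n-m\,.
\]
The symbol $\subset$ includes equality. We use the flatness test in the dual form of \cite{Dual}.

\begin{thm}[\cite{Test,Dual}]\label{thm:test}
Let $C_{0}=\Omega$, and let $\delta C_{k+1}$ be the smallest codistribution that contains $C_{k}\cap\delta\Omega$ and is invariant under Lie derivatives along $(\delta\Omega)^{\perp}$. Assume that these codistributions have constant dimension. Then the $C_{k}$ are well-defined state codistributions with $C_{k+1}\subset C_{k}$, and \eqref{eq:sys} is flat if and only if $C_{k}=0$ for some $k$.
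\end{thm}

We denote the first such $k$ by $\bar{k}$. Since the shift of a state codistribution $P$ is invariant along $(\delta\Omega)^{\perp}$, we have
\begin{equation}
C_{k}\cap\delta\Omega\subset\delta P\quad\Longleftrightarrow\quad C_{k+1}\subset P\,.\label{eq:min}
\end{equation}
The distributions $\Delta_{k}$ and $D_{k}$ of \cite{DKS} are the annihilators of $C_{k}$ and $C_{k}+\delta C_{k+1}$, see \cite{Duality}. We shall also need other sequences of the same kind.

\begin{defn}\label{def:chain}
A \emph{chain} is a sequence of state codistributions $\Omega=P_{0}\supsetneq P_{1}\supsetneq\dots\supsetneq P_{N}=0$ with $P_{k}\cap\delta\Omega\subset\delta P_{k+1}$ for all $k<N$. It is \emph{regular} if all sums $P_{j}+\delta P_{l}$, $0\leq j,l\leq N$, have constant dimension near the origin. A flat system is regular if $C_{0},\dots,C_{\bar{k}}$ is a regular chain.
\end{defn}

A flat system is regular whenever its $\Delta$- and $D$-sequences can be straightened out simultaneously. Thus, this assumption is also implicit in \cite{DKS}. By \eqref{eq:min}, every chain meets $C_{k}\subset P_{k}$, and hence $N\geq\bar{k}$.

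\section{Coordinate Transformations}\label{sec:coord}

We only admit state- and input transformations
\begin{equation}
\hat{x}=\Phi_{x}(x)\,,\qquad\hat{u}=\Phi_{u}(x,u)\,.\label{eq:transf}
\end{equation}
They will be constructed from the following data.

\begin{defn}\label{def:pair}
A \emph{triangular pair} consists of state codistributions $\Omega=P_{0}\supsetneq\dots\supsetneq P_{N}=0$ and integrable codistributions $Q_{0}\supset\dots\supset Q_{N-1}=P_{N-1}$, such that all sums $P_{j}+Q_{l}$ have constant dimension and, at every point,
\begin{equation}
P_{k}\subset Q_{k}\,,\quad Q_{k}\cap\delta\Omega=\delta P_{k+1}\,,\quad0\leq k<N\,.\label{eq:pair}
\end{equation}
We put $P_{-1}=Q_{-1}=T$ and $Q_{N}=0$.
\end{defn}

Every regular chain becomes a triangular pair with
\begin{equation}
Q_{k}=P_{k}+\delta P_{k+1}\,.\label{eq:Q}
\end{equation}
Indeed, a sum of integrable codistributions with constant dimension is integrable, and $Q_{k}\cap\delta\Omega=(P_{k}\cap\delta\Omega)+\delta P_{k+1}$.

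Two nested sequences of subspaces of a vector space possess a common adapted basis. Given a triangular pair, we can therefore choose a basis $e^{1},\dots,e^{n+m}$ of $T$ at the origin such that every $P_{k}$ and $Q_{k}$ is spanned there by some of the $e^{a}$. Define $\beta(a)$ and $\gamma(a)$ by
\[
e^{a}\in P_{k}\Leftrightarrow k<\beta(a)\,,\qquad e^{a}\in Q_{k}\Leftrightarrow k<\gamma(a)\,.
\]
Because of $P_{k}\subset Q_{k}$ and $P_{N-1}=Q_{N-1}$,
\begin{equation}
0\leq\beta(a)\leq\gamma(a)\leq N\,,\quad\gamma(a)=N\Rightarrow\beta(a)=N\,.\label{eq:labels}
\end{equation}
We further set
\begin{equation}
O(a)=\{c:\ \beta(c)<\beta(a)\,,\ \gamma(c)\geq\gamma(a)\}\,,\label{eq:O}
\end{equation}
and call $a$ \emph{exceptional} if $P_{\beta(a)-1}\cap Q_{\gamma(a)-1}$ is not integrable near the origin. An index with $\beta(a)\in\{0,N\}$ is never exceptional.

\begin{lem}\label{lem:coord}
For every triangular pair there are two coordinate systems $(\xi^{a})$ and $(z^{a})$, centered at the origin, with the following properties. Let $\hat{u}$ collect the $\xi^{a}$ with $\beta(a)=0$, let $\hat{x}_{k}$ collect those with $\beta(a)=k\geq1$, and let $z_{k}$ collect the $z^{a}$ with $\gamma(a)=k$. Then $(\hat{x},\hat{u})$ is of the form \eqref{eq:transf},
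\begin{equation}
\begin{aligned}
P_{k}&=\Span\{\dd\hat{x}_{k+1},\dots,\dd\hat{x}_{N}\}\\
Q_{k}&=\Span\{\dd z_{k+1},\dots,\dd z_{N}\}\,,
\end{aligned}\label{eq:straight}
\end{equation}
and, with $z^{O(a)}=(z^{c})_{c\in O(a)}$,
\begin{equation}
z^{a}=\xi^{a}+h^{a}(\hat{x}_{\beta(a)},\dots,\hat{x}_{N},z^{O(a)})\,.\label{eq:corr}
\end{equation}
Each $h^{a}$ vanishes at the origin together with its first derivatives, and $h^{a}=0$ unless $a$ is exceptional.
\end{lem}

The proof is given in the appendix. Without exceptional indices, the lemma is a simultaneous Frobenius theorem of a familiar type, cf.\ \cite{Resp,NvdS}. What we need in addition is the shape \eqref{eq:corr} of the discrepancy in the general case.

\section{Explicit Triangular Form}\label{sec:form}

\subsection{Triangular Normal Form for Multi-Input Systems}

\begin{defn}\label{def:nf}
Let the components $\xi^{a}$ of $(\hat{x},\hat{u})$ carry labels \eqref{eq:labels}, where $\beta(a)=0$ marks the inputs and $\beta(a)=k$ marks a nonempty block $\hat{x}_{k}$ of states, $k=1,\dots,N$. Define $z^{a}$ by \eqref{eq:O} and \eqref{eq:corr}, with \emph{corrections} $h^{a}$ that vanish at the origin together with their first derivatives and are zero for $\beta(a)\in\{0,N\}$. Group the $z^{a}$ into blocks $z_{k}$ according to $\gamma(a)$, so that $z_{N}=\hat{x}_{N}$. A system
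\begin{equation}
\begin{aligned}
\hat{x}_{N}^{+}&=f_{N}(\hat{x}_{N},z_{N-1})\\
\hat{x}_{N-1}^{+}&=f_{N-1}(\hat{x}_{N},z_{N-1},z_{N-2})\\
&\;\;\vdots\\
\hat{x}_{1}^{+}&=f_{1}(\hat{x}_{N},z_{N-1},\dots,z_{0})
\end{aligned}\label{eq:nf}
\end{equation}
with $\Rank(\partial_{z_{k-1}}f_{k})=\dim(\hat{x}_{k})$ for all $k$ is in \emph{triangular normal form}. If all corrections are zero, it is in \emph{explicit triangular form}.
\end{defn}

The equations \eqref{eq:corr} can be evaluated in the order of increasing $\beta(a)$, so \eqref{eq:nf} is always a state representation. Without corrections, the $z_{k}$ are selections of states and inputs with $\hat{x}_{k}\subset(z_{k},\dots,z_{N})$, and we have exactly the form of \cite[Theorem~3]{DKS}. We say that \eqref{eq:sys} \emph{has} one of these forms if a transformation \eqref{eq:transf} leads to it. We do not demand that the blocks come from the flatness test.

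The corrections do not affect the structural flatness.

\begin{lem}\label{lem:struct}
For a system in triangular normal form, select in each $z_{k-1}$ a set of $\dim(\hat{x}_{k})$ components with respect to which the Jacobian of $f_{k}$ is regular. The $m$ components of $z$ that are not selected form a flat output $y$.
\end{lem}

\begin{proof}
The block $z_{N}$ is part of $y$. Suppose that $z_{k},\dots,z_{N}$ and $\hat{x}_{k+1},\dots,\hat{x}_{N}$ are expressed by $y$ and its forward-shifts, where $k\geq1$. The equations \eqref{eq:corr} with $\beta(a)=k$ contain only these variables and $\hat{x}_{k}$, because $c\in O(a)$ implies $\gamma(c)\geq\gamma(a)\geq k$. Their Jacobian with respect to $\hat{x}_{k}$ is the identity at the origin, so they determine $\hat{x}_{k}$. After a forward-shift, the equations $\hat{x}_{k}^{+}=f_{k}$ determine the selected components of $z_{k-1}$. By induction we obtain $\hat{x}$ and $z$, and $\hat{u}$ is part of $z$.
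\end{proof}

\begin{lem}\label{lem:pair}
In the coordinates of Lemma~\ref{lem:coord}, the system is in triangular normal form. Moreover, \eqref{eq:sys} has an explicit triangular form if and only if there is a triangular pair for which all $P_{j}\cap Q_{l}$ are integrable.
\end{lem}

\begin{proof}
Let $f_{k}$ be the forward-shift of $\hat{x}_{k}$. From $\delta P_{k-1}\subset Q_{k-2}$ it follows that $f_{k}$ depends only on $z_{k-1},\dots,z_{N}$. Since $Q_{k-1}\cap\delta\Omega=\delta P_{k}$, no nontrivial combination of the differentials $\dd f_{k}$ lies in $Q_{k-1}$. This is the rank condition. If all $P_{j}\cap Q_{l}$ are integrable, there are no corrections.

Conversely, given an explicit triangular form, define $P_{k}$ and $Q_{k}$ by \eqref{eq:straight}. They are spanned by differentials of the coordinates $(\hat{x},\hat{u})$, and so are their sums and intersections. Clearly $P_{k}+\delta P_{k+1}\subset Q_{k}$. If $\sum_{i}\lambda_{i}\dd f_{i}\in Q_{k}$ and $i$ is the smallest index with $\lambda_{i}\neq0$, then the coefficient $\lambda_{i}\partial_{z_{i-1}}f_{i}$ of $\dd z_{i-1}$ is nonzero. Hence $i\geq k+2$, which proves \eqref{eq:pair}.
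\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:nf}
Every regular flat system \eqref{eq:sys} has a triangular normal form with $N=\bar{k}$. The number $\nu$ of nonzero corrections is zero if $\min\{m,n-m\}\leq2$, and otherwise
\begin{equation}
\nu\leq\min\Big\{n-m-2\,,\ \frac{(m-2)(n-m)}{m}\Big\}\,.\label{eq:bound}
\end{equation}
The $\Delta$- and $D$-sequences can be straightened out simultaneously by \eqref{eq:transf} if and only if all intersections $C_{j}\cap(C_{l}+\delta C_{l+1})$ are integrable, and in this case $\nu=0$.
\end{thm}

The proof can be found in the appendix. It shows that a corrected state needs two other variables whose intervals $[\beta,\gamma]$ overlap with its own, whereas at most $m$ intervals have a point in common. This explains the special role of $m=2$.

\subsection{Existence of an Explicit Triangular Form}

Next, we show that corrections cannot be avoided in general, whatever chain is used. For a regular flat system and $1\leq j<\bar{k}$, let $H_{j}$ be the smallest codistribution that contains
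\[
\Omega\cap(C_{j}+\delta C_{j+1})
\]
and is invariant under Lie derivatives along $\Span\{\partial_{u}\}$. It is contained in $\Omega$. Extensions of this kind also occur in the test for backward-flatness \cite{Back}.

\begin{lem}\label{lem:obs}
If for some $j$ the codistribution $H_{j}$ has constant dimension and contains $C_{j-1}\cap\delta\Omega$, then the system has no explicit triangular form.
\end{lem}

\begin{proof}
Assume that there is such a form, with the pair \eqref{eq:straight}. We show $C_{j}\subset P_{k}$ by induction on $k$, which contradicts $C_{j}\neq0=P_{N}$. The case $k=0$ is clear. If $C_{j}\subset P_{k}$, then $C_{j}\cap\delta\Omega\subset\delta P_{k+1}$, and \eqref{eq:min} gives $C_{j+1}\subset P_{k+1}$. Thus $C_{j}+\delta C_{j+1}\subset Q_{k}$. The intersection $\Omega\cap Q_{k}$ is spanned by differentials of state coordinates. Hence it is invariant along $\Span\{\partial_{u}\}$ and contains $H_{j}$. It follows that
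\[
C_{j-1}\cap\delta\Omega\subset Q_{k}\cap\delta\Omega=\delta P_{k+1}\,,
\]
and \eqref{eq:min} gives $C_{j}\subset P_{k+1}$.
\end{proof}

\begin{thm}\label{thm:range}
Let $n\geq m\geq1$. All regular flat systems with $n$ states and $m$ inputs have an explicit triangular form if and only if $\min\{m,n-m\}\leq2$.
\end{thm}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:nf}. For $m\geq3$ and $r=n-m-2\geq1$, consider the system
\begin{equation}
\begin{aligned}
p^{1,+}&=u^{3}\\
p^{2,+}&=q+w^{1}u^{3}\\
p^{3,+}&=w^{0}+p^{1}u^{3}+p^{2}(q+w^{1}u^{3})\\
w^{i,+}&=w^{i+1}\,,\quad i=0,\dots,r-1\\
w^{r,+}&=u^{1}\\
q^{+}&=u^{2}\\
s^{i,+}&=u^{i}\,,\quad i=4,\dots,m\,.
\end{aligned}\label{eq:counter}
\end{equation}
It has $n$ states and meets $\Rank(\partial_{u}f)=m$. The functions $(x^{+},p,s)$ are coordinates, in which $(\delta\Omega)^{\perp}=\Span\{\partial_{p},\partial_{s}\}$. The intersection $\Omega\cap\delta\Omega$ is spanned by $\dd w^{1},\dots,\dd w^{r}$ and
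\begin{align*}
\theta&=\dd q+u^{3}\dd w^{1}=\dd p^{2,+}-w^{0,+}\dd p^{1,+}\\
\omega&=\dd w^{0}+u^{3}\dd p^{1}+(q+w^{1}u^{3})\dd p^{2}\\
&=\dd p^{3,+}-p^{1}\dd p^{1,+}-p^{2}\dd p^{2,+}\,.
\end{align*}
The invariant extension of $\omega$ is $\Span\{\dd p^{+}\}=\Span\{\dd u^{3},\theta,\omega\}$. By induction, for $k=1,\dots,r+1$,
\begin{align*}
C_{k}&=\Span\{\dd p,\dd w^{0},\dots,\dd w^{r-k}\}\\
\delta C_{k}&=\Span\{\dd u^{3},\theta,\omega,\dd w^{1},\dots,\dd w^{r-k+1}\}\,.
\end{align*}
Here $C_{k}\cap\delta\Omega=\Span\{\omega,\dd w^{1},\dots,\dd w^{r-k}\}$ for $k\leq r$, while $C_{r+1}\cap\delta\Omega=0$ and hence $C_{r+2}=0$. These bases show that the system is flat and regular. Finally,
\[
\Omega\cap(C_{r}+\delta C_{r+1})=\Span\{\dd p,\dd w^{0},\theta\}\,,
\]
and the Lie derivative of $\theta$ along $\partial_{u^{3}}$ is $\dd w^{1}$. Therefore $H_{r}=\Span\{\dd p,\dd w^{0},\dd w^{1},\dd q\}$. It contains $C_{r-1}\cap\delta\Omega$, which is spanned by $\omega$, $\dd w^{1}$ and, if $r=1$, by $\theta$. Thus, Lemma~\ref{lem:obs} applies.
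\end{proof}

For $n=m+3$, Lemma~\ref{lem:obs} describes the only obstruction.

\begin{thm}\label{thm:plus3}
Consider a regular flat system with $n=m+3$, and assume that $H_{1}$ and $H_{1}+\delta\Omega$ have constant dimension. The system has an explicit triangular form if and only if $\Omega\cap\delta\Omega\not\subset H_{1}$.
\end{thm}

The proof is again given in the appendix.

\subsection{Explicit Triangular Form for Three-Input Systems}

With three inputs and arbitrary $n$, the chain of the flatness test may be unsuitable although another chain works. Since chains can depend on arbitrary functions, they cannot simply be enumerated. We show that it is nevertheless enough to examine a single one.

In this subsection, $f$ is analytic. Similar to the algebraic framework of \cite{AKM}, codistributions are understood as vector spaces over the field of germs of meromorphic functions at the origin. Dimensions, inclusions and integrability are thus generic notions. We call a chain regular if its members extend to codistributions near the origin that meet Definition~\ref{def:chain}.

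\begin{alg}\label{alg:main}
Start with $P_{\bar{k}}=0$.\\
\textbf{Step $k=\bar{k}-1,\dots,0$}: Compute $R_{k}=C_{k}+P_{k+1}$.
\begin{itemize}
\item[a)] If $R_{k}\cap Q_{l}$ is integrable for all $l$ with $k<l<\bar{k}$, set $P_{k}=R_{k}$.
\item[b)] Otherwise, set $P_{k}=R_{k}+\delta P_{k+1}$. If $P_{k}\not\subset\Omega$, the algorithm stops and \emph{fails}.
\end{itemize}
Finally, set $Q_{k}=P_{k}+\delta P_{k+1}$.
\end{alg}

The algorithm runs from the flat output towards the inputs and involves no choices. In case (b), the subsystem $P_{k+1}$ is prolonged once, which is possible only if all its inputs are states of the complete system.

\begin{thm}\label{thm:three}
Let \eqref{eq:sys} be an analytic, regular flat system.
\begin{itemize}
\item[(i)] For any $m$, if Algorithm~\ref{alg:main} does not fail, it yields a chain. If this chain is regular, an analytic transformation \eqref{eq:transf} leads to an explicit triangular form.
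\item[(ii)] For $m=3$, if an analytic transformation \eqref{eq:transf} leads to any explicit triangular form, then Algorithm~\ref{alg:main} does not fail.
\end{itemize}
\end{thm}

Hence, up to the regularity of the computed chain, the success of Algorithm~\ref{alg:main} is necessary and sufficient for three inputs. The proof can be found in the appendix.

\begin{rem}
Statement (ii) is false for $m=4$. Take \eqref{eq:counter} with $m=4$, $r=1$, and replace $w^{1}u^{3}$ by $s^{4}u^{3}$. The result is in explicit triangular form with $\hat{x}_{3}=p$, $\hat{x}_{2}=w^{0}$, $z_{2}=(w^{0},q,s^{4},u^{3})$, $z_{1}=w^{1}$ and $z_{0}=(u^{1},u^{2},u^{4})$. The $C_{k}$ are unchanged, but
\[
\Omega\cap Q_{1}=\Span\{\dd p,\dd w^{0},\dd q+u^{3}\dd s^{4}\}
\]
is not integrable. Since $\dd u^{3}\in\delta C_{1}$, the algorithm fails for $k=0$.
\end{rem}

\section{Example}\label{sec:ex}

For $m=3$ and $r=1$, the system \eqref{eq:counter} has six states. By Theorem~\ref{thm:range}, no flat regular system with fewer states lacks an explicit triangular form. It is in triangular normal form with $\hat{x}_{3}=p$, $\hat{x}_{2}=w^{0}$, $\hat{x}_{1}=(w^{1},q)$ and
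\[
z_{2}=(w^{0},\,q+w^{1}u^{3},\,u^{3})\,,\quad z_{1}=w^{1}\,,\quad z_{0}=(u^{1},u^{2})\,.
\]
The only correction is $w^{1}u^{3}$, so the bound \eqref{eq:bound} is attained.

Now replace the inputs of this system by new states $v=(v^{1},v^{2},v^{3})$, and add the equations $v^{+}=u$. The flatness test yields $C_{4}=0$ and
\begin{align*}
C_{1}&=\Span\{\dd p,\dd w^{0},\dd w^{1},\dd q\}\\
C_{2}&=\Span\{\dd p,\dd w^{0}\}\,,\qquad C_{3}=\Span\{\dd p\}\,.
\end{align*}
Algorithm~\ref{alg:main} first gives $P_{3}=C_{3}$ and $P_{2}=C_{2}$. For $k=1$, the intersection
\[
C_{1}\cap Q_{2}=\Span\{\dd p,\dd w^{0},\dd q+v^{3}\dd w^{1}\}
\]
is not integrable. By Theorem~\ref{thm:nf}, the sequences of the flatness test cannot be straightened out simultaneously, so the method of \cite{DKS} does not apply. However, case (b) gives
\[
P_{1}=\Span\{\dd p,\dd w^{0},\dd w^{1},\dd q,\dd v^{3}\}\subset\Omega\,,
\]
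and in the last step case (a) gives $P_{0}=\Omega$. The state transformation $\hat{q}=q+w^{1}v^{3}$ leads to
\begin{align*}
\hat{x}_{4}^{+}&=(v^{3},\ \hat{q},\ w^{0}+p^{1}v^{3}+p^{2}\hat{q})\\
\hat{x}_{3}^{+}&=w^{1}\\
\hat{x}_{2}^{+}&=(v^{1},\ v^{2}+v^{1}u^{3},\ u^{3})\\
\hat{x}_{1}^{+}&=(u^{1},\ u^{2})
\end{align*}
with $\hat{x}_{4}=p$, $\hat{x}_{3}=w^{0}$, $\hat{x}_{2}=(w^{1},\hat{q},v^{3})$ and $\hat{x}_{1}=(v^{1},v^{2})$. This is an explicit triangular form with $z_{3}=(w^{0},\hat{q},v^{3})$, $z_{2}=w^{1}$, $z_{1}=(v^{1},v^{2},u^{3})$ and $z_{0}=(u^{1},u^{2})$. The flat output is $y=p$, and the four blocks successively yield the parameterization of $z_{3},\dots,z_{0}$.

\section{Conclusion}

Every regular forward-flat system has a structurally flat triangular state representation with a bounded number of corrections. An explicit triangular form is guaranteed exactly for $\min\{m,n-m\}\leq2$. Under further constant-rank assumptions, its existence can be decided for $n=m+3$ and, in the analytic case, for $m=3$.

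For $m\geq4$ and $n\geq m+4$, Theorems~\ref{thm:nf} and \ref{thm:three}(i) give sufficient conditions and Lemma~\ref{lem:obs} gives a necessary one. We have not obtained a test that is both. We also do not claim that \eqref{eq:bound} is sharp in all dimensions.

\appendix

\subsection{Proof of Lemma \ref{lem:coord}}

By the Frobenius theorem, there are functions $\xi^{a}$ and $z^{a}$ with $\dd\xi^{a}\in P_{\beta(a)-1}$ and $\dd z^{a}\in Q_{\gamma(a)-1}$, which vanish at the origin and have the differential $e^{a}$ there. If $a$ is not exceptional, we apply the theorem to the intersection of the two codistributions and take $z^{a}=\xi^{a}$. Both families are coordinate systems, and \eqref{eq:straight} follows by comparing dimensions. For $\beta(a)\geq1$ we have $\dd\xi^{a}\in\Omega$, so $\xi^{a}$ depends only on $x$.

The sum $P_{\beta(a)-1}+Q_{\gamma(a)-1}$ has constant dimension. At the origin, it is spanned by the $e^{c}$ with $\beta(c)\geq\beta(a)$ or $c\in O(a)$. Hence the differentials of $\hat{x}_{\beta(a)},\dots,\hat{x}_{N}$ and $z^{O(a)}$ form a basis of it for every exceptional $a$. Since it contains $\dd z^{a}$, the coordinate $z^{a}$ is a function of these variables. Its linear part is $\xi^{a}$, which gives \eqref{eq:corr}.

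\subsection{Proof of Theorem \ref{thm:nf}}

Apply Lemmas~\ref{lem:coord} and \ref{lem:pair} to $P_{k}=C_{k}$ with \eqref{eq:Q} and $N=\bar{k}$. This gives the normal form. If all $C_{j}\cap Q_{l}$ are integrable, then $z=\xi$ and both sequences are straightened out. The converse holds because codistributions spanned by coordinate differentials have integrable intersections. It remains to bound the number $\nu'\geq\nu$ of exceptional indices.

Let $a$ be exceptional. Neither of $C_{\beta(a)-1}$ and $Q_{\gamma(a)-1}$ contains the other at the origin, since by the constant dimension of their sum the inclusion would persist nearby. Thus $O(a)\neq\emptyset$, and there is an index $c$ with $\beta(a)\leq\beta(c)\leq\gamma(c)<\gamma(a)$. With \eqref{eq:labels} we get
\begin{equation}
1\leq\beta(a)<\gamma(a)\leq N-1\,.\label{eq:exc}
\end{equation}

Put $t_{k}=\dim(C_{k}\cap\delta\Omega)$ and
\[
r_{k}=\dim(C_{k})-t_{k}=\dim(C_{k}+\delta\Omega)-n\,.
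\]
Then $t_{0}=n-m$, $t_{N-1}=0$ and $m=r_{0}\geq r_{1}\geq\dots$ For $1\leq k\leq N-1$, let $\ell_{k}$ be the number of indices with $\beta(a)=k<\gamma(a)$. It equals $\dim(C_{k-1}\cap Q_{k})-\dim(C_{k})$. We have $C_{k-1}\cap Q_{k}=C_{k}+(C_{k-1}\cap\delta C_{k+1})$ and $C_{k}\cap\delta C_{k+1}=C_{k}\cap\delta\Omega$. Moreover, $C_{k-1}\cap\delta\Omega\not\subset\delta C_{k+1}$ by \eqref{eq:min}. Therefore
\begin{equation}
\ell_{k}=\dim(C_{k-1}\cap\delta C_{k+1})-t_{k}\leq t_{k-1}-t_{k}-1\,.\label{eq:ell}
\end{equation}
Summation and \eqref{eq:exc} give
\begin{equation}
\nu'\leq n-m-(N-1)\,.\label{eq:first}
\end{equation}

Call $a$ active at level $k$ if $\beta(a)\leq k\leq\gamma(a)$. For $1\leq k\leq N-1$, the number of active indices is
\[
\dim(Q_{k-1})-\dim(C_{k})=r_{k-1}\leq m\,.
\]
The number of indices with $\beta(a)=k$ is
\[
\dim(C_{k-1})-\dim(C_{k})\geq t_{k-1}-t_{k}>\ell_{k}\,.
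\]
So one of them has $\beta(a)=\gamma(a)=k$, and it is not exceptional. Suppose that some exceptional index is active at level $k$, and choose one with the smallest $\beta(a)$. Every $c\in O(a)$ is active at level $k$, is not exceptional, and has $\beta(c)<k$. Hence at least two active indices are not exceptional, and at most $m-2$ are.

Now let $\nu'>0$. Then $m\geq3$. Furthermore, $N\geq3$ by \eqref{eq:exc}, so \eqref{eq:first} gives $\nu'\leq n-m-2$ and $n-m\geq3$. By \eqref{eq:exc}, every exceptional index is active at an even level between $1$ and $N-1$. Thus
\[
2\nu'\leq(m-2)(N-1)\leq(m-2)(n-m-\nu')\,,
\]
which is the second bound in \eqref{eq:bound}.

\subsection{Proof of Theorem \ref{thm:plus3}}

Since $n>m$, we have $\bar{k}\geq2$, so $H_{1}$ is defined. Necessity is Lemma~\ref{lem:obs} with $j=1$. For sufficiency we keep the notation of the previous proof, and may assume that there is an exceptional index $a$. By \eqref{eq:exc} and \eqref{eq:first}, $N=3$, $\beta(a)=1$ and $\gamma(a)=2$. Thus $\ell_{1}\geq1$. Since \eqref{eq:ell} with $k=2$ gives $t_{1}\geq1$, we get $\dim(\Omega\cap\delta C_{2})=\ell_{1}+t_{1}\geq2$. In
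\[
\Omega\cap\delta C_{2}\subset H_{1}\cap\delta\Omega\subsetneq\Omega\cap\delta\Omega\,,
\]
all dimensions are constant and the last one is $3$. Hence the first two codistributions coincide and have dimension $2$.

By its invariance, $H_{1}$ has a basis independent of $u$. So there is a vector field $v$ on the state space that annihilates $H_{1}$, but does not annihilate $\Omega\cap\delta\Omega$ at the origin. Its annihilator $G\subset\Omega$ is a state codistribution by the flow-box theorem. It meets $H_{1}\subset G$ and $G\cap\delta\Omega=\Omega\cap\delta C_{2}$. Consequently, $\tilde{Q}_{1}=G+\delta C_{2}$ has constant dimension, is integrable, and meets
\[
Q_{1}\subset\tilde{Q}_{1}\subset Q_{0}\,,\quad\tilde{Q}_{1}\cap\delta\Omega=\delta C_{2}\,,\quad\tilde{Q}_{1}\cap\Omega=G\,.
\]
Replacing $Q_{1}$ by $\tilde{Q}_{1}$ gives a triangular pair. Since $Q_{2}=C_{2}$, the only intersection of two members that are not nested is $\Omega\cap\tilde{Q}_{1}=G$. Lemma~\ref{lem:pair} completes the proof.

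\subsection{Proof of Theorem \ref{thm:three}}

We first collect some facts in the meromorphic setting. Integrability means that the annihilator is involutive, and it is preserved by sums and by $\delta$. An integrable $P\subset\Omega$ is invariant along $\partial_{u}$, so its reduced row echelon basis is independent of $u$. Hence $\delta P$ is defined.

For a state codistribution $P$, consider the vector fields $v$ on the state space that are $f$-related to a vector field annihilating $P$. Equivalently, $v\circ f$ annihilates $P\cap\delta\Omega$. These vector fields form a space that is closed under Lie brackets, since $P^{\perp}$ is involutive. Its annihilator $\mu(P)$ is therefore a state codistribution, and for every state codistribution $P'$,
\[
P\cap\delta\Omega\subset\delta P'\quad\Longleftrightarrow\quad\mu(P)\subset P'\,.
\]
In particular, $\mu$ is monotone, $C_{k+1}=\mu(C_{k})$, and the condition for a chain reads $\mu(P_{k})\subset P_{k+1}$. For state codistributions $A,B$ with $\delta B\subset\Omega$, the identity $(A+\delta B)\cap\delta\Omega=(A\cap\delta\Omega)+\delta B$ gives
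\begin{equation}
\mu(A+\delta B)=\mu(A)+B\,.\label{eq:M1}
\end{equation}
Define the monotone function
\[
\rho(P)=\dim(P)-\dim(P\cap\delta\Omega)=\dim(P+\delta\Omega)-n\leq m\,.
\]
If $A$ and $B$ contain a common $Z$ with $\rho(Z)=m$, then
\begin{equation}
\mu(A+B)=\mu(A)+\mu(B)\,.\label{eq:M2}
\end{equation}
Indeed, $Z+\delta\Omega=T$ implies $A=Z+(A\cap\delta\Omega)$, and likewise for $B$. Hence $(A+B)\cap\delta\Omega=(A\cap\delta\Omega)+(B\cap\delta\Omega)$.

For a chain, we put $P_{k}=0$ for $k>N$ and define $Q_{k}$ by \eqref{eq:Q}. We call the chain \emph{compatible} if $P_{j}\cap Q_{l}$ is integrable for all $j<l$. For $j\geq l$ this intersection is just $P_{j}$.

\emph{Proof of (i).} By downward induction, $P_{k}=C_{k}+\delta W_{k}$ with a state codistribution $W_{k}\subset P_{k+1}$. We start with $W_{\bar{k}}=0$, and take $W_{k}=W_{k+1}$ in case (a) and $W_{k}=P_{k+1}$ in case (b). By \eqref{eq:M1}, $\mu(P_{k})=C_{k+1}+W_{k}\subset P_{k+1}$. Clearly $P_{0}=\Omega$. There are no repetitions, since deleting them would give a chain with $N<\bar{k}$. The chain is compatible: in case (a) this is tested, and in case (b) we have $Q_{l}\subset P_{k}$ for all $l>k$. If the chain is regular, the generic inclusions and integrability conditions hold near the origin by continuity. Then Lemma~\ref{lem:pair} applies, and the Frobenius theorem provides analytic coordinates.

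\emph{Proof of (ii).} Let $m=3$. Every chain meets $P_{k}\cap\delta P_{k+1}=P_{k}\cap\delta\Omega$, and hence
\begin{equation}
\dim(Q_{k})=\dim(P_{k+1})+\rho(P_{k})\leq\dim(P_{k})+2\,.\label{eq:dimQ}
\end{equation}
Call the step $k$ \emph{critical} if equality holds, i.e., if $\rho(P_{k})=3$ and $\dim(P_{k})-\dim(P_{k+1})=1$. If $l$ is not critical, the intersection of $Q_{l}$ with any $P\supset P_{l}$ is either $P_{l}$ or $Q_{l}$. Thus, only critical steps can violate compatibility.

An explicit triangular form gives a triangular pair $(P_{k},\tilde{Q}_{k})$ with integrable intersections. By \eqref{eq:pair}, the $P_{k}$ form a chain with $Q_{k}\subset\tilde{Q}_{k}$ and $\dim(\tilde{Q}_{k})\leq\dim(P_{k+1})+3$. So $Q_{k}=\tilde{Q}_{k}$ for critical $k$, and the chain is compatible. Among all compatible chains, we now choose one that minimizes $\sum_{k}\dim(P_{k})$. We show that Algorithm~\ref{alg:main} computes it.

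\emph{Step 1: No member can be omitted.} For $1\leq k<N$ we have $\mu(P_{k-1})\not\subset P_{k+1}$. Otherwise, deleting $P_{k}$ would give a chain whose only new step is not critical, contrary to minimality. Hence $P_{k-1}\cap\delta\Omega$ lies in $\delta P_{k}$, but not in $\delta P_{k+1}$. If $k$ is critical, the latter has codimension one in the former, so
\begin{equation}
\delta P_{k}\subset P_{k-1}+\delta P_{k+1}\,.\label{eq:crit}
\end{equation}

\emph{Step 2: Shrinking a member.} For $1\leq k<N$ let
\[
S_{k}=\mu(P_{k-1})+P_{k+1}\,,
\]
so that $P_{k+1}\subsetneq S_{k}\subset P_{k}$. We claim that $S_{k}\neq P_{k}$ implies:
\begin{itemize}
\item[(A)] $S_{k}\cap Q_{l}$ is not integrable for some $l$ with $k<l<N$.
\item[(B)] $\rho(P_{k+1})=3$ and $P_{k}=P_{k+1}+\delta P_{k+1}$.
\item[(C)] $P_{k}=S_{k}+\delta P_{k+2}$.
\end{itemize}

Replacing $P_{k}$ by $S_{k}$ gives a chain, which by minimality is not compatible. Its step $k-1$ is not critical. If its step $k$ is critical, then $\rho(S_{k})=\rho(P_{k})=3$, and \eqref{eq:dimQ} shows $S_{k}+\delta P_{k+1}=Q_{k}$. So neither step causes the violation. The only other new intersections are those in (A), which proves (A).

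For this $l$, the two inner inclusions in
\[
P_{l}\subset P_{k+1}\cap Q_{l}\subsetneq S_{k}\cap Q_{l}\subsetneq P_{k}\cap Q_{l}\subset Q_{l}
\]
are strict, because $P_{k+1}\cap Q_{l}$ and $P_{k}\cap Q_{l}$ are integrable. By \eqref{eq:dimQ}, $l$ is critical, $P_{k+1}\cap Q_{l}=P_{l}$ and $Q_{l}\subset P_{k}$. For $k<i\leq l$ we have $Q_{l}\subset Q_{i}$ and $P_{i}\cap Q_{l}=P_{l}$. Thus $Q_{l}/P_{l}$ embeds into $Q_{i}/P_{i}$, and $i$ is critical too. In particular, $\rho(P_{k+1})=\rho(P_{k})=3$. Starting from $\delta P_{l+1}\subset P_{k}$ and applying \eqref{eq:crit} to the steps $l,\dots,k+1$, we obtain $\delta P_{k+1}\subset P_{k}$. So $Q_{k}=P_{k}$, and \eqref{eq:dimQ} gives $\dim(P_{k})=\dim(P_{k+1})+3$. The subspace $P_{k+1}+\delta P_{k+1}$ of $P_{k}$ has the same dimension, since $P_{k+1}\cap\delta P_{k+1}=P_{k+1}\cap\delta\Omega$. This proves (B).

As $k+1$ is critical, $Q_{k+1}$ is a state codistribution of codimension one in $P_{k}$. By \eqref{eq:M1}, $\mu(Q_{k+1})=P_{k+2}$. If $\mu(P_{k-1})\subset Q_{k+1}$, then
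\[
P_{0},\dots,P_{k-1},Q_{k+1},P_{k+2},\dots,P_{N}
\]
is a chain. Its two new steps lower the dimension by at least two and are not critical, and $Q_{k+1}$ contains all $Q_{i}$ with $i\geq k+2$. So it is compatible, contrary to minimality. Hence $P_{k}=\mu(P_{k-1})+Q_{k+1}$, which is (C).

\emph{Step 3: Comparison with the flatness test.} We claim that
\begin{equation}
N=\bar{k}\,,\qquad S_{k}=C_{k}+P_{k+1}\,,\quad1\leq k<N\,.\label{eq:SR}
\end{equation}
Let $s$ be the largest index with $\rho(P_{s})=3$. It exists since $\rho(\Omega)=3$. For $k\geq\max\{s,1\}$, (B) gives $P_{k}=\mu(P_{k-1})+P_{k+1}$. If $P_{k+1}=\mu(P_{k})$, then $P_{k+1}\subset\mu(P_{k-1})$. Thus, downward induction from $k=N$ yields
\begin{equation}
P_{k}=\mu(P_{k-1})\,,\quad k\geq\max\{s,1\}\,.\label{eq:tail}
\end{equation}
For $s=0$ this proves \eqref{eq:SR}. For $s\geq1$, put $Z=P_{s}$, $B_{0}=\Omega$ and $B_{k}=\mu(B_{k-1})+Z$. The $B_{k}$ decrease, and $Z\subset B_{k}\subset P_{k}$ for $k\leq s$. We show by induction that
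\begin{equation}
\mu(P_{k-1})\subset\mu(B_{k-1})+P_{k+1}\,,\quad1\leq k\leq s\,.\label{eq:ind}
\end{equation}
This is clear for $k=1$. If it holds for some $k<s$, then
\[
P_{k}\subset B_{k}+P_{k+1}+\delta W\,,
\]
with $W=0$ if $P_{k}=S_{k}$, and $W=P_{k+2}$ otherwise, by (C). In both cases $\delta W\subset\Omega$. Since $B_{k}$ and $P_{k+1}$ contain $Z$, the rules \eqref{eq:M1} and \eqref{eq:M2} give $\mu(P_{k})\subset\mu(B_{k})+P_{k+2}$, as required.

For $k=s$, \eqref{eq:tail} and \eqref{eq:ind} give
\[
Z\subset\mu(B_{s-1})+\mu(Z)=\mu(B_{s-1})\,.
\]
Hence $Z\subset\mu(B_{k-1})$ for all $1\leq k\leq s$, and so $B_{k}=C_{k}$ for $k\leq s$. In particular $C_{s}=P_{s}$, and \eqref{eq:tail} yields $P_{k}=C_{k}$ for $k\geq s$. This proves $N=\bar{k}$ and \eqref{eq:SR} for $k>s$. For $k\leq s$, \eqref{eq:SR} follows from \eqref{eq:ind} and $C_{k}\subset\mu(P_{k-1})$.

\emph{Step 4: The algorithm reproduces the chain.} Suppose that it has computed $P_{\bar{k}},\dots,P_{k+1}$, where $k\geq1$. By \eqref{eq:SR}, $R_{k}=S_{k}$. If $S_{k}=P_{k}$, then case (a) applies by compatibility and returns $P_{k}$. Otherwise, case (b) applies by (A), and by (B) it returns $P_{k}\subset\Omega$. Finally, $R_{0}=\Omega=P_{0}$, and case (a) applies by compatibility. Thus, the algorithm does not fail.

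\end{document}
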